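# Dynamic iteration for the wave equation can diverge across smooth interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic iteration for the planar wave equation with constant coefficients, on a strip or an L-shaped domain cut into two parts. The schemes form a five-parameter family that contains the Peaceman–Rachford iteration for port-Hamiltonian systems and Schwarz waveform relaxation with Robin conditions. We construct $C^\infty$ interfaces, arbitrarily close to a straight one, for which the iterates are unbounded in energy for generic data of finite energy, for all parameters at once. For fixed parameters, a generic $C^1$ interface admits such data. For the straight cut of the strip, in contrast, the schemes in Robin form converge for all data of finite energy.

## 1 Introduction

Dynamic iteration, or waveform relaxation, solves the components of a coupled system separately on a whole time window and then exchanges the signals at their ports. Farkas, Jacob, Reis and Schmitz [5] derived such a method for infinite-dimensional port-Hamiltonian systems from the Peaceman–Rachford splitting of Lions and Mercier [13]; see [1] for finite dimensions. One of their examples is the wave equation on a domain cut into two parts. There the method is a close relative of nonoverlapping Schwarz waveform relaxation [7, 9, 11], which descends from the Robin methods of Lions [12] and Després [3].

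On general interfaces these methods are analysed by an energy argument, which needs the port signals of the exact solution to be square integrable. This is Assumption 2.3 in [5], and similar conditions occur throughout the theory of Robin methods, see [4, 14]. For the Helmholtz equation on interfaces without junctions, the condition can be removed by relaxation and a transmission operator of order one [2]. One may therefore hope that a suitable scheme also converges for every wave of finite energy, at least if the coefficients are constant and the interface is smooth.

We show that this fails for a family of schemes that includes relaxation and transmission operators of order between zero and one. An arbitrarily small $C^\infty$ deformation of a straight interface makes the iterates unbounded for generic data of finite energy, and the same interface and data defeat every member of the family. The cause is geometric: on the strip with the undeformed interface, we prove convergence in the whole energy space for the schemes in Robin form. We know of no earlier counterexample of this kind.

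Our construction treats the iteration index as a second time variable. In this variable, the interface acts on a nearly grazing ray as a low-pass filter in transmission and as a high-pass filter in reflection. We arrange many such filters so that a single iterate contains arbitrarily many copies of one wave packet. The model for this is the classical construction of divergent Fourier series by du Bois-Reymond and Fejér [18, Ch. VIII]. Wave packets are a standard tool [15], and rays have been used to analyse Schwarz methods in [6, 10].

Section 2 describes the schemes and states the results. Section 3 provides the energy estimates and a generating function for the iterates. The interface is built in Section 4, and the theorems are proved in Section 5. Section 6 specializes them to the two best-known schemes.

## 2 Description of the dynamic iteration scheme

Let $\Omega$ be the strip $\mathbb R\times(0,1)$ or the L-shaped domain $((0,1)\times(0,2))\cup([1,2)\times(0,1))$. We consider $\phi_{tt}=\Delta\phi$ with $\phi=0$ on $\partial\Omega$, except on the top edge $(0,1)\times\{2\}$ of the L-shaped domain, where we impose the homogeneous Neumann condition. Let $V\subset H^1(\Omega)$ encode the Dirichlet condition. All spaces are complex. The state is $x=(v,q)=(\phi_t,\nabla\phi)$, and we put
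$$X=L^2(\Omega)\times L^2(\Omega;\mathbb C^2),\qquad E=\{(v,\nabla\phi): v\in L^2(\Omega),\ \phi\in V\}.$$
The closed subspace $E$ consists of the *data of finite energy*. For $x^0\in E$, the exact solution $x$ satisfies $\|x(t)\|=\|x^0\|$.

A *cut* is a Lipschitz function $\gamma$ on $[0,1]$ with $\gamma(0)=\gamma(1)=0$ and $|\gamma|<1/2$. The interface
$$\Gamma=\{(1+\gamma(\xi_2),\xi_2):0<\xi_2<1\}$$
divides $\Omega$ into a left part $\Omega_1$ and a right part $\Omega_2$, with outer normals $\nu_1,\nu_2$. We write $Lx=(\operatorname{div}q,\nabla v)$, computed separately on each part.

Let $\Lambda$ be the square root of the Dirichlet Laplacian on $\Gamma$ with respect to arc length. The *transmission operator* is $P=p\Lambda^m$, where $p>0$ and $0\le m\le1$. With traces taken from $\Omega_i$, set
$$\hat v_i=P^{1/2}v|_\Gamma,\qquad \hat f_i=P^{-1/2}(\nu_i\cdot q)|_\Gamma .$$
As in [5, Sec. 6.2], the input is $u=(\hat f_1,\hat v_2)$ and the output is $y=(\hat v_1,\hat f_2)$, both in $U=L^2(\Gamma)^2$. The coupling is $y=N_cu$ with $N_c(u_1,u_2)=(u_2,-u_1)$. For $\lambda>0$ define
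$$a=\frac{u+\lambda y}{\sqrt{2\lambda}},\qquad b=\frac{u-\lambda y}{\sqrt{2\lambda}},\qquad K=(\mathrm I+\lambda N_c)(\mathrm I-\lambda N_c)^{-1}.$$
Then $K$ is unitary, and the coupling reads $a=Kb$.

Fix $T>0$, $\mu\ge0$ and $0<\vartheta\le1$. Given an initial guess $(a_0,w_0)\in L^2(0,T;U\times X)$, the iteration is
$$
\begin{aligned}
&\dot x_k=Lx_k+\mu(w_k-x_k),\qquad x_k(0)=x^0,\qquad a(x_k)=a_k,\qquad b_k:=b(x_k),\\
&a_{k+1}=(1-\vartheta)a_k+\vartheta Kb_k,\qquad w_{k+1}=(1-\vartheta)w_k+\vartheta(2x_k-w_k).
\end{aligned}\tag{1}
$$
The first line consists of two independent problems, one on each subdomain. We write $\mathcal P$ for the set of all parameters $\mathfrak p=(m,p,\lambda,\mu,\vartheta)$.

The scheme of [5] is the case $m=1$, $\mu=1/\lambda$, $\vartheta=1$. If $\lambda=1$, then $K=N_c$ and we say that the scheme is in *Robin form*. If in addition $\mu=0$ and $\vartheta=1$, it is the Schwarz iteration
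$$(\partial_{\nu_i}+P\partial_t)\phi_i^{k+1}=(\partial_{\nu_i}+P\partial_t)\phi_j^{k}\quad\text{on }\Gamma,\qquad\{i,j\}=\{1,2\}.\tag{2}$$

**Theorem 2.1.** *Let $\gamma_0$ be a cut that is affine on some interval. There is $t_0>0$, with $t_0=1/4$ for $\gamma_0=0$, such that the following holds. For every $N\in\mathbb N$ there are a cut $\gamma$ with*
$$\gamma-\gamma_0\in C_c^\infty(0,1),\qquad\|\gamma-\gamma_0\|_{C^N}<1/N,$$
*and a dense $G_\delta$ set $\mathcal D\subset E$ such that*
$$\limsup_{k\to\infty}\ \min_{t_1\le t\le t_2}\|x_k(t)\|=\infty$$
*for all $x^0\in\mathcal D$, all $\mathfrak p\in\mathcal P$, all $T>0$, all initial guesses and all $0<t_1\le t_2\le\min\{T,t_0\}$.*

In particular, the iterates are unbounded in $L^2(0,T;X)$, however short the window is. Among $C^1$ interfaces this behaviour is typical.

**Theorem 2.2.** *Fix $\mathfrak p\in\mathcal P$ and $T>0$. In the space of $C^1$ cuts with the $C^1$ topology, those for which $(x_k)_k$ is unbounded in $L^2(0,T;X)$ for some $x^0\in E$ form a dense $G_\delta$ set.*

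**Theorem 2.3.** *Let $\Omega$ be the strip, $\gamma=0$ and $\lambda=1$. Then $x_k\to x$ in $C([0,T];X)$ for all $x^0\in E$, all values of $m,p,\mu,\vartheta,T$ and all initial guesses.*

**Remark 2.4.** We do not decide what happens for general analytic cuts, for the straight cut of the L-shaped domain, or for the straight cut of the strip with $\lambda\ne1$. We also claim no rate of growth in Theorem 2.1.

## 3 Background on trajectories and their generating function

Let $V_i$ be the space of restrictions of $V$ to $\Omega_i$. Its traces on $\Gamma$ form the space $H^{1/2}_{00}(\Gamma)=\operatorname{dom}\Lambda^{1/2}$. The domain of $L$ consists of those $(v,q)\in X$ for which $v|_{\Omega_i}\in V_i$, $\operatorname{div}(q|_{\Omega_i})\in L^2$, and there are $\hat f_i\in L^2(\Gamma)$ with
$$\int_{\Omega_i}\operatorname{div}q\,\bar\upsilon+q\cdot\nabla\bar\upsilon=\langle\hat f_i,P^{1/2}\upsilon|_\Gamma\rangle\qquad\text{for all }\upsilon\in V_i .$$
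On this domain, $2\operatorname{Re}\langle Lx,x\rangle=2\operatorname{Re}\langle u,y\rangle=\|a\|^2-\|b\|^2$.

A *classical trajectory* is a function $x\in C^1([0,T];X)$ with values in this domain for which $a$, $b$ and $h=\dot x-Lx$ are continuous. A *trajectory* is a limit of classical ones, with $x$ converging uniformly and $a,b,h$ converging in $L^2$. Every trajectory satisfies
$$\|x(t)\|^2+\int_0^t\|b\|^2=\|x(0)\|^2+\int_0^t\|a\|^2+2\operatorname{Re}\int_0^t\langle h,x\rangle.\tag{3}$$

**Lemma 3.1.** *For $\mu\ge0$, $x^0\in X$ and square integrable $a,h_0$, there is exactly one trajectory with these data and $h=h_0-\mu x$. It depends boundedly on $(x^0,a,h_0)$.*

*Proof.* Prescribing $a$ amounts to prescribing $\hat f_i+\lambda_i\hat v_i$, where $\lambda_1=\lambda$ and $\lambda_2=1/\lambda$. Let $s>0$. After elimination of $q$, the problem of finding $x$ from $(s-L)x$ and $a$ is a variational problem on each $V_i$, with the coercive form
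$$\int_{\Omega_i}sv\bar\upsilon+s^{-1}\nabla v\cdot\nabla\bar\upsilon+\lambda_i\langle P^{1/2}v|_\Gamma,P^{1/2}\upsilon|_\Gamma\rangle .$$
By the Lax–Milgram lemma, $((s-L)x,a)\mapsto(x,b)$ is well defined and bounded on $X\times U$. Together with the Lumer–Phillips theorem, this shows that $(x,(a,h_0))\mapsto((L-\mu)x+h_0,b)$ is a system node.

A system node has a classical trajectory whenever the input is in $W^{2,1}$ and is compatible with the initial state [16, Thm. 4.3.9]. Such data are dense, and (3) gives the remaining claims. ∎

Thus (1) is well defined, and it is causal. Next we record what the usual energy argument yields. Let $E_1$ be the domain of the generator of the wave group on $E$. It is dense in $E$.

**Lemma 3.2.**

(a) *For all $n$ and $t\le T$,*
$$\sum_{k<n}\|x_k(t)\|^2\le n\|x^0\|^2+\vartheta^{-1}\big(\|a_0\|_{L^2}^2+\tfrac\mu2\|w_0\|_{L^2}^2\big).$$

(b) *If $x^0=0$, then $x_k\to0$ in $C([0,T];X)$.*

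(c) *If $x^0\in E_1$, then $x_k\to x$ in $C([0,T];X)$. For the initial guess zero, $\sum_k\|x_k(t)-x(t)\|^2$ is bounded, uniformly for $t\le T$ and $\mathfrak p$ in compact sets.*

*Proof.* Put $\mathcal N_k(t)=\vartheta^{-1}\int_0^t(\|a_k\|^2+\frac\mu2\|w_k\|^2)$. We have $4\operatorname{Re}\langle w-x,x\rangle=\|w\|^2-\|2x-w\|^2$. Hence (3) and convexity give
$$\|x_k(t)\|^2+\mathcal N_{k+1}(t)\le\|x^0\|^2+\mathcal N_k(t),$$
and summation proves (a).

If $x^0=0$, then (a) gives pointwise convergence. Extend all functions by zero to $t<0$. By time invariance, (a) applies to the differences $x_k-x_k(\cdot-\tau)$. It shows that the $x_k$ are equicontinuous, and (b) follows.

Let $x^0\in E_1$. The domain of our Laplacian embeds into $H^r(\Omega)$ for every $r<5/3$ [8, Chs. 4 and 5], so $q$ has a trace in $L^2(\Gamma)$. The exact solution is therefore a classical trajectory with $a=Kb$, and $(a(x),x)$ is a fixed point of (1). Apply (a) and (b) to $x_k-x$. ∎

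By (b) and linearity, the initial guess does not affect any of our theorems. **From now on it is zero.**

The last proof shows that all iterates grow at most polynomially in $k$. For $|z|<1$ we may therefore define
$$\mathbf x(z)=(1-z)\sum_{k\ge0}z^kx_k,$$
and likewise $\mathbf a,\mathbf b,\mathbf w$. Put
$$\delta=\frac{1-z}{1+(2\vartheta-1)z},\qquad\psi=\frac{1-\delta}{1+\delta}=\frac{\vartheta z}{1-(1-\vartheta)z}.$$
Then $|\psi|\le|z|$ and $\operatorname{Re}\delta>0$.

**Lemma 3.3.** *The function $\mathbf x(z)$ is a trajectory with initial value $x^0$, $h=-\mu\delta\,\mathbf x(z)$ and $\mathbf a=\psi K\mathbf b$. If $\tilde x$ is any trajectory with $h=-\mu\delta\tilde x+\tilde h$ and $\tilde a=\psi K\tilde b+\tilde g$, then*
$$\sup_{t\le T}\|\tilde x(t)-\mathbf x(z)(t)\|\le\|\tilde x(0)-x^0\|+\|\tilde h\|_{L^1}+(1-|z|)^{-1/2}\|\tilde g\|_{L^2}.\tag{4}$$
*In particular, $\|\mathbf x(z)(t)\|\le\|x^0\|$.*

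*Proof.* Summing (1) gives $\mathbf a=\psi K\mathbf b$ and $\mathbf w=\psi(2\mathbf x-\mathbf w)$. The latter means $\mathbf w-\mathbf x=-\delta\mathbf x$. For (4), apply (3) to the difference of the two trajectories and use
$$\|\psi Kb+\tilde g\|^2-\|b\|^2\le\frac{\|\tilde g\|^2}{1-|\psi|^2}.$$
The last claim is the case $\tilde x=0$. ∎

A direct computation expresses the boundary residual in terms of the traces:
$$a-\psi Kb=\frac{\sqrt{2/\lambda}}{1+\delta}(\mathrm I-\lambda N_c)^{-1}
\begin{pmatrix}\lambda(\hat v_1-\hat v_2)+\delta(\hat f_1-\lambda^2\hat f_2)\\ \lambda(\hat f_1+\hat f_2)+\delta(\hat v_2+\lambda^2\hat v_1)\end{pmatrix}.\tag{5}$$

We recover the iterates by Cauchy's formula. For $0<\kappa\le1$, write $\sigma=1+\mathrm i\eta$ and $z=\mathrm e^{-\kappa\sigma}$. Then
$$x_k=\frac1{2\pi}\int_{-\pi/\kappa}^{\pi/\kappa}\mathbf x(z)\,\frac{\kappa z^{-k}}{1-z}\,\mathrm d\eta,\qquad\text{and}\qquad\Big|\frac{\kappa z^{-k}}{1-z}\Big|\le\frac C{|\sigma|}\quad\text{if }k\le1/\kappa.\tag{6}$$

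## 4 Construction of the interface

### 4.1 A bank of filters

For $\beta>0$ let
$$\mathsf t_\beta(\sigma)=\frac\beta{\beta+\sigma},\qquad\mathsf r_\beta(\sigma)=\frac\sigma{\beta+\sigma}.$$
The *step response* of a product $H$ of such factors is the inverse Laplace transform of $H(\sigma)/\sigma$. If $H$ contains a factor $\mathsf t_\beta$, the step response at time $1$ is
$$\mathcal S(H)=\frac1{2\pi}\int_{\mathbb R}H(\sigma)\frac{\mathrm e^\sigma}\sigma\,\mathrm d\eta,\qquad\sigma=1+\mathrm i\eta .$$
It is real and depends continuously on the numbers $\beta$.

**Lemma 4.1.** *For every $J\in\mathbb N$ there are $\beta_1,\dots,\beta_J,B>0$ and positive integers $M_1,\dots,M_{J-1}$ with the following property. If $d_0=1$ and $d_j=d_{j-1}+2\beta_j$, then*
$$H_j=\mathsf t_{\beta_j}\,\mathsf t_{B+d_{j-1}}\prod_{i<j}\mathsf r_{\beta_i}\mathsf t_B^{2M_i}$$
*satisfies $\mathcal S(H_j)>1/2$ for $j=1,\dots,J$.*

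*Proof.* We choose the $\beta_j$ recursively, together with rational numbers $1=\tau_1>\tau_2>\dots>0$. The step response $g_j$ of $\prod_{i<j}\mathsf r_{\beta_i}$ is continuous on $[0,\infty)$, with $g_j(0)=1$ and $g_1\equiv1$. Choose $\tau_j$ with $g_j(\tau_j)>1/2$. Then choose $\beta_j$ so large that
$$\int_0^{\tau_j}\beta_j\mathrm e^{-\beta_js}g_j(\tau_j-s)\,\mathrm ds>1/2 .$$
This integral is the step response of $\mathsf t_{\beta_j}\prod_{i<j}\mathsf r_{\beta_i}$ at time $\tau_j$.

Now let $B\to\infty$ through values for which all $M_i=B(\tau_i-\tau_{i+1})/2$ are integers. Then $\mathsf t_{B+d_{j-1}}\to1$ and $\prod_{i<j}\mathsf t_B^{2M_i}\to\mathrm e^{-(1-\tau_j)\sigma}$. All factors have modulus at most one, and $\mathsf t_{\beta_j}/\sigma$ is integrable. By dominated convergence, $\mathcal S(H_j)$ tends to the integral above. ∎

### 4.2 Realization by rays

Consider the graph of a function on $\mathbb R$ and a ray starting off the graph. Whenever the ray meets the graph, split it into a transmitted and a specularly reflected ray, and continue with both. This produces a *ray tree*, whose maximal paths we call *branches*. The tree is *regular* if:

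- it is finite, all its edges move to the right, and it misses the origin;
- each meeting is transversal, and the graph is straight near the meeting point;
- two edges have the same direction only if they lie on a common branch.

**Proposition 4.2.** *Let $J\in\mathbb N$ and $\ell>0$. There is $\varphi\in C_c^\infty(-\ell,0)$ such that, for all small $\varepsilon>0$, the graph of $\varepsilon\varphi$ has a regular ray tree that starts at a point with abscissa in $(-\ell,0)$ and distance less than $\ell$ from the origin. The tree has $J$ distinguished branches with the following properties.*

(a) *They meet the graph only over $(-\ell,0)$. The number and type of their meetings do not depend on $\varepsilon$, and each grazing angle has the form $\alpha=\varepsilon\beta+o(\varepsilon)$ with some $\beta>0$.*

(b) *The $j$-th branch has $j-1$ reflections and at least one transmission. The product $H_j$ of the $\mathsf t_\beta$ over its transmissions and the $\mathsf r_\beta$ over its reflections satisfies $\mathcal S(H_j)>1/2$.*

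*Proof.* We first use a linearized law of reflection. A side on the line $n=er+e'$ acts by $(r,n)\mapsto(r,2(er+e')-n)$. It turns the slope $d$ into $2e-d$, and the meeting is assigned the number $\beta=|e-d|$.

*Step 1: A polygon.* Take the numbers from Lemma 4.1. Let $G$ be the convex piecewise affine function on $[0,J+1]$ with $G(0)=1$ and slope $d_j$ on $(j,j+1)$. Let $G_j$ be the affine function that agrees with $G$ on $[j-1,j]$.

For small $\rho>0$, define a continuous function $D$ on $[0,J+1]$ as follows:

- $D(r)=-\beta_j|r-j|$ for $|r-j|\le\rho/\beta_j$ and $j=1,\dots,J$;
- $D$ is affine on $[0,1-\rho/\beta_1]$, with $D(0)=-1$;
- elsewhere $D=-\rho$, except for $M_j$ disjoint tents in each interval $(j,j+1)$ with $1\le j<J$. These tents have slopes $\pm B$ and rise from $-\rho$ to $\rho$.

Put $\varphi_0=G+D$ on $[0,J+1]$. Continue $\varphi_0$ with slope $-B$ until it reaches zero, and set it equal to zero elsewhere.

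Near $r=j$, the function $\varphi_0$ is affine with slope $d_{j-1}+\beta_j$. Start a ray at $(0,1)$ with slope $1$. If it is reflected at $r=1,2,\dots$ and transmitted through the flanks of the tents, it follows the graph of $G$. The $j$-th distinguished branch does so up to $r=j$. There it is transmitted and continues along $G_j$.

For $j<r\le J+1$ we have
$$G(r)-G_j(r)\ge2\beta_j(r-j),\qquad D(r)\ge-\beta_j(r-j),$$
and so $\varphi_0>G_j$. The branch therefore meets only the final descending side, with $\beta=B+d_{j-1}$. We let it be transmitted there, after which it stays above the axis. Its product of filters is the function $H_j$ of Lemma 4.1.

These $J$ branches meet the polygon only transversally and at interior points of its sides. They persist under small perturbations, and so do the inequalities $\mathcal S(H_j)>1/2$.

*Step 2: General position.* Number the bounded sides $1,\dots,S$ from left to right, and let side $S+1$ be the right half-axis. Fix a point $O$ in the interior of side $S+1$. Perturb the initial slope $d_0$ and the slopes $e_1,\dots,e_S$ so that they become linearly independent over $\mathbb Q$. In doing so, keep the first corner and the abscissae of all corners but the last.

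For $I\subset\{1,\dots,S+1\}$, let $\mathfrak l_I$ be the image of the initial line under the reflections in the sides $i\in I$, applied in increasing order. Its slope is
$$(-1)^{|I|}d_0+2\sum_{i\in I,\ i\le S}\pm e_i,$$
and this number determines $I$.

A vertical shift of the starting point shifts every $\mathfrak l_I$ by the same amount, up to sign. After a small shift, none of these finitely many lines contains a corner or the point $O$. Round off the corners inside small closed discs that miss all $\mathfrak l_I$. Finally, move $O$ to the origin and apply a homothety, so that the starting point and the support lie over $(-\ell,0)$. This gives $\varphi$.

*Step 3: The true law.* For the graph of $\varepsilon\varphi$, use the coordinates $(r,n)=(\xi_1,\xi_2/\varepsilon)$ and the same initial ray. In these coordinates, the Euclidean reflection in a side converges to the linearized one as $\varepsilon\to0$. For small $\varepsilon$, the corresponding oriented lines $\mathfrak l_I^\varepsilon$ thus point to the right, have distinct slopes, and miss the discs and the origin.

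By induction, every branch meets the sides in increasing order, transversally and at most once each. Every edge lies on $\mathfrak l_I^\varepsilon$, where $I$ is the set of sides at which reflections have occurred so far. Edges with the same $I$ lie on a common branch, so the tree is regular. The distinguished branches persist, and their angles have the form stated in (a). ∎

### 4.3 Amplitudes

Set
$$c_1=\tfrac12(\lambda+\lambda^{-1}),\qquad c_2=\tfrac12(\lambda^2+\lambda^{-2}),\qquad c_3=\tfrac12(\lambda^2-\lambda^{-2}).$$
Let $\omega\ge1$ be a frequency. To a meeting with grazing angle $\alpha$ we assign
$$\zeta=\frac{\sin\alpha}{p(\omega\cos\alpha)^m},\qquad\mathsf T=\frac{1-\delta^2}Q,\qquad\mathsf R=\frac{c_1(\zeta-\zeta^{-1})\delta\mp c_3\delta^2}Q,\tag{7}$$
where $Q=1+c_1(\zeta+\zeta^{-1})\delta+c_2\delta^2$. The upper sign applies to a ray arriving from $\Omega_1$. Since $\operatorname{Re}\delta>0$, we have $\operatorname{Re}(Q/\delta)\ge1/\zeta$, and in particular $Q\neq0$.

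For arrival from $\Omega_1$, substitution shows that the numbers
$$(\hat v_1,\hat v_2,\hat f_1,\hat f_2)=\big(1+\mathsf R,\ \mathsf T,\ -\zeta(1-\mathsf R),\ \zeta\mathsf T\big)\tag{8}$$
make (5) vanish. Arrival from $\Omega_2$ is obtained by exchanging the indices and replacing $\lambda$ by $1/\lambda$. For the numbers (8),
$$|a|^2-|b|^2=2\zeta(|\mathsf R|^2+|\mathsf T|^2-1),$$
and $a=\psi Kb$. Hence $|\mathsf R|,|\mathsf T|\le1$.

The *amplitude* $A_\iota(z)$ of an edge $\iota$ is the product of the coefficients $\mathsf T$ and $\mathsf R$ along the path leading to it. We write $A_j$ for the amplitude of the last edge of the $j$-th distinguished branch. We choose
$$\kappa=\frac{2\vartheta\varepsilon}{c_1p\,\omega^m},\qquad k=\lfloor1/\kappa\rfloor.\tag{9}$$

**Lemma 4.3.** *As $\varepsilon\to0$,*
$$\Sigma_j:=\frac1{2\pi}\int_{-\pi/\kappa}^{\pi/\kappa}\mathrm e^{-\mu\delta t}A_j(z)\frac{\kappa z^{-k}}{1-z}\,\mathrm d\eta\ \longrightarrow\ (-1)^{j-1}\mathcal S(H_j),$$
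*uniformly for $\omega\ge1$, for bounded $t\ge0$ and for $\mathfrak p$ in compact sets. It does not matter which side of the graph is called $\Omega_1$.*

*Proof.* We have $\kappa\to0$ uniformly. For bounded $\eta$,
$$\delta=\frac{\kappa\sigma}{2\vartheta}(1+o(1)),\qquad\zeta=\frac{\varepsilon\beta}{p\omega^m}(1+o(1)).$$
Thus $\delta,\zeta\to0$ and $c_1\delta/\zeta\to\sigma/\beta$. It follows that $\mathsf T\to\mathsf t_\beta$ and $\mathsf R\to-\mathsf r_\beta$. So the integrand converges to $(-1)^{j-1}H_j(\sigma)\mathrm e^\sigma/\sigma$, locally uniformly in $\eta$.

For the tails, note that $|\mathrm e^{-\mu\delta t}A_j|\le|\mathsf T|$ for one of the transmissions on the branch. The bound on $Q/\delta$ gives
$$|\mathsf T|\le\zeta\big(|\delta|^{-1}+|\delta|\big)\le C\kappa\big(|1-z|^{-1}+|1+z|^{-1}\big).$$
Moreover, $|1-z|\ge c\kappa(1+|\eta|)$ and $|1+z|\ge c\kappa(1+\pi/\kappa-|\eta|)$. Hence $\int|\mathsf T|^2\,\mathrm d\eta\le C$. By (6) and the Cauchy–Schwarz inequality, the range $|\eta|>\eta_0$ contributes at most $C\eta_0^{-1/2}$. ∎

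### 4.4 The curve

Choose a disc of radius $r_0$ in $\Omega$ that meets the interface of $\gamma_0$ exactly in a diameter. For $\gamma_0=0$ we can take $r_0=1/2$. Put $t_0=r_0/2$. After a rigid motion, the disc is centred at the origin and the diameter lies on the first axis. Let $(\mathcal P_n)$ be the compact exhaustion
$$\mathcal P_n=[0,1]\times[1/n,n]^2\times[0,n]\times[1/n,1]$$
of $\mathcal P$.

We define $\ell_n,\varphi_n,\varepsilon_n$ recursively, starting with $\ell_1=r_0/8$. Given $\ell_n$, take $\varphi_n$ from Proposition 4.2 with $J=n$ and $\ell=\ell_n$. Choose $\varepsilon_n$ so small that:

- the graph of $\varepsilon_n\varphi_n$ over $(-\ell_n,0)$ lies within distance $\ell_n$ of the origin, and $\|\varepsilon_n\varphi_n\|_{C^{n+N}}\le2^{-n}\varepsilon_*$, where $\varepsilon_*>0$ is a small constant;
- at unit speed, the distinguished branches have their last meeting before time $2\ell_n$;
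- $\kappa\le1$ and $|\Sigma_j|\ge1/2$ for all $j\le n$, $\omega\ge1$, $t\le t_0$ and $\mathfrak p\in\mathcal P_n$.

Then choose $\ell_{n+1}<\ell_n/2$ so that the closed disc of radius $2\ell_{n+1}$ about the origin misses the first $n$ trees, and so that $\operatorname{supp}\varphi_n$ lies to the left of $-2\ell_{n+1}$.

Replace the diameter by the graph of the smooth function $\sum_n\varepsilon_n\varphi_n$. If $\varepsilon_*$ is small, the implicit function theorem shows that the new curve is the interface of a cut $\gamma$ as in Theorem 2.1.

The $n$-th tree is still a regular tree for this graph. Indeed, the earlier bumps lie to the left of its starting point, and the later ones lie in a disc that it misses. Up to time $t_0$, all trees stay within distance $5r_0/8$ of the origin.

## 5 Proof of the main theorems

We first check that the nonlocal operator $P$ acts on oscillating functions through its symbol.

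**Lemma 5.1.** *Let $\mathsf s$ denote arc length, and let $f=\chi_1(\mathsf s)\mathrm e^{\pm\mathrm i\varpi\mathsf s}$ with $\chi_1\in C_c^\infty(\Gamma)$ and $\varpi\ge1$. For $|\theta|\le1/2$,*
$$\|\Lambda^\theta f-\varpi^\theta f\|\le C\varpi^{\theta-1}\|\chi_1\|_{H^4}.$$

*Proof.* Let $l$ lie in the spectrum of $\Lambda$, which is bounded away from zero, and put $F=|l^2/\varpi^2-1|$. Distinguishing the cases $l\ge\varpi/2$ and $l<\varpi/2$, we find
$$|l^\theta-\varpi^\theta|\le C\varpi^\theta(F+\varpi F^2).$$
Differentiation gives $\|(\Lambda^2/\varpi^2-1)^jf\|\le C\varpi^{-j}\|\chi_1\|_{H^4}$ for $j=1,2$. The spectral theorem finishes the proof. ∎

**Proposition 5.2.** *Let $\Gamma$ be the interface of Section 4.4 and $n\in\mathbb N$. There are $x^0_n\in E$ with $\|x_n^0\|\le2$ and $k_n\in\mathbb N$ with the following property. For every $\mathfrak p\in\mathcal P_n$ there is $k\le k_n$ such that the $k$-th iterate for the datum $x^0_n$ satisfies*
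$$\|x_k(t)\|\ge\sqrt n/3\qquad\text{for all }t\in[3\ell_n,t_0].$$

*Proof.* We use the $n$-th tree, take $T=t_0$, and choose $\kappa$ and $k$ as in (9) with $\varepsilon=\varepsilon_n$. The frequency $\omega$ is large. Constants may depend on $n$ and $\Gamma$. They do not depend on $\omega$, on $\mathfrak p\in\mathcal P_n$, on $t$, or on $z$ with $|z|=\mathrm e^{-\kappa}$.

*Step 1: Wave packets.* An edge $\iota$ is traversed with unit velocity $\mathbf n_\iota$ during a time interval $[t_\iota^-,t_\iota^+]$, inside one subdomain $\Omega_\iota$. Extend its position $\xi_\iota(t)$ affinely to all $t$. Let $\chi$ be smooth, real and radial, supported in a disc of radius $\rho$, with $2\|\chi\|_{L^2}^2=1$. Put
$$\phi_\iota(\xi,t)=\frac{\mathrm i}\omega\,\chi(\xi-\xi_\iota(t))\,\mathrm e^{\mathrm i\omega\mathbf n_\iota\cdot(\xi-\xi_\iota(t))}.$$
In $L^2$ we have
$$(\partial_t^2-\Delta)\phi_\iota=O(\omega^{-1}),\qquad\|(\partial_t\phi_\iota,\nabla\phi_\iota)\|=1+O(\omega^{-1}).$$

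Let $Y_\iota$ equal $(\partial_t\phi_\iota,\nabla\phi_\iota)$ on $\Omega_\iota\times(t_\iota^--\tau,t_\iota^++\tau)$, and let it vanish elsewhere. We first choose $\tau<\ell_n$ small and then $\rho$ much smaller. By regularity of the tree, each packet then touches $\Gamma$ only on the straight pieces at the ends of its edge. Near the times $t_\iota^\pm\pm\tau$ that belong to meetings, it lies entirely outside $\overline{\Omega_\iota}$. So $Y_\iota$ is smooth on $\overline{\Omega_\iota}\times[0,t_0]$ and vanishes near $\partial\Omega$.

Let $x^0$ be the value at $t=0$ of the packet of the first edge. Then $x^0\in E$ and $\|x^0\|\to1$ as $\omega\to\infty$. The function
$$\tilde x=\mathrm e^{-\mu\delta t}\sum_\iota A_\iota(z)Y_\iota$$
is a classical trajectory with $\tilde x(0)=x^0$. Since $|A_\iota|\le1$, its interior residual in Lemma 3.3 satisfies $\|\tilde h\|_{L^1}\le C/\omega$.

*Step 2: The boundary residual.* The traces of $\tilde x$ on $\Gamma$ are a sum of contributions from the meetings. Consider a meeting with grazing angle $\alpha$, and suppose that the incoming packet $\phi_\iota$ arrives from $\Omega_1$. The other case is symmetric. On the straight piece, put
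$$\Theta=\partial_t\phi_\iota,\qquad\Theta'=-\partial_{\nu_1}\phi_\iota .$$
The transmitted packet is $\phi_\iota$ itself, and the reflected packet is its mirror image. Up to the factor $\mathrm e^{-\mu\delta t}A_\iota$, the contribution of this meeting is therefore
$$\hat v_1=(1+\mathsf R)P^{1/2}\Theta,\qquad\hat v_2=\mathsf TP^{1/2}\Theta,$$
$$\hat f_1=-(1-\mathsf R)P^{-1/2}\Theta',\qquad\hat f_2=\mathsf TP^{-1/2}\Theta'.$$

Both $\Theta$ and $\Theta'$ have the form considered in Lemma 5.1, with $\varpi=\omega\cos\alpha$ and amplitudes bounded in $H^4$. Also $\Theta'=\Theta\sin\alpha+O(\omega^{-1})$. Hence
$$\|P^{-1/2}\Theta'-\zeta P^{1/2}\Theta\|\le C\omega^{-1-m/2}.$$
If the left side were zero, then (5) would vanish by (8). Since $|\mathsf R|,|\mathsf T|\le1$ and $1+|\delta|\le\sqrt2\,|1+\delta|$, we obtain $\|\tilde g\|_{L^2}\le C\omega^{-1-m/2}$.

By (9) we have $1-|z|\ge c\,\omega^{-m}$. So (4) yields
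$$\sup_{t\le t_0}\|\mathbf x(z)(t)-\tilde x(t)\|\le C/\omega.\tag{10}$$

*Step 3: The copies.* Let $Y_1,\dots,Y_n$ be the packets of the last edges of the distinguished branches, and let $t\in[3\ell_n,t_0]$. Then $Y_j(t)$ is supported inside one subdomain, and the earlier packets of its branch have vanished. Every other packet has a different direction. Integration by parts gives $\langle Y_\iota(t),Y_j(t)\rangle=O(\omega^{-1})$ for all edges $\iota$ other than that of $Y_j$.

Combining this with (10), we get
$$\langle\mathbf x(z)(t),Y_j(t)\rangle=\mathrm e^{-\mu\delta t}A_j(z)+O(\omega^{-1}).$$
The kernel in (6) has $L^1$ norm at most $C\log\omega$. Therefore
$$\langle x_k(t),Y_j(t)\rangle=\Sigma_j+O(\omega^{-1}\log\omega),\qquad j=1,\dots,n.$$
The Gram matrix of the $Y_j(t)$ tends to the identity, and $|\Sigma_j|\ge1/2$. Thus $\|x_k(t)\|\ge\sqrt n/3$ for large $\omega$. Fix such an $\omega$. Then $k$ is bounded on $\mathcal P_n$ by (9). ∎

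*Proof of Theorem 2.1.* For $j\in\mathbb N$, consider the set of those $x^0\in E$ for which every $\mathfrak p\in\mathcal P_j$ admits some $k$ with $\|x_k(t)\|\ge j$ on $[3\ell_j,t_0]$. Let $\mathcal D_j$ be its interior. We show that $\mathcal D_j$ is dense.

Let $x^1\in E_1$. By Lemma 3.2(c), its iterates are bounded by a constant $C$, uniformly on $\mathcal P_j$. Let $n\ge j$, and consider the datum $x^1+n^{-1/4}x_n^0$. For each $\mathfrak p\in\mathcal P_j$, some iterate with $k\le k_n$ has norm at least $n^{1/4}/3-C$ on $[3\ell_j,t_0]$. For large $n$, this exceeds $j+1$.

By Lemma 3.2(a), the maps $x^0\mapsto x_k$ with $k\le k_n$ have norm at most $\sqrt{k_n+1}$, for all parameters. Hence $x^1+n^{-1/4}x_n^0\in\mathcal D_j$ for large $n$. These points converge to $x^1$, so $\mathcal D_j$ is dense.

By Baire's theorem, $\mathcal D=\bigcap_j\mathcal D_j$ is a dense $G_\delta$ set. Causality and Lemma 3.2(b) show that it has the stated property for every window and every initial guess. ∎

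*Proof of Theorem 2.2.* The set in question is dense by Theorem 2.1, because the $C^1$ cuts that are affine on some interval are dense. By the uniform boundedness principle it equals
$$\bigcap_j\ \bigcup_k\ \bigcup_{\|x^0\|\le1}\{\gamma:\|x_k\|_{L^2(0,T;X)}>j\}.$$
So it suffices to show that $x_k$ depends continuously on $\gamma$. By (6) and bounded convergence, it is enough to show this for $\mathbf x(z)$ with $z$ fixed.

Let $\gamma'\to\gamma$ in $C^1$, and extend both functions by zero. Take $\chi_0\in C_c^\infty(0,2)$ equal to one on $[1/2,3/2]$, and put
$$\Phi(\xi)=\big(\xi_1+\chi_0(\xi_1)(\gamma'-\gamma)(\xi_2),\ \xi_2\big).$$
This is a bi-Lipschitz map of $\Omega$ that fixes $\partial\Omega$ and carries one decomposition to the other. Moreover, $D\Phi\to\mathrm I$ in $L^\infty$. We transport a classical trajectory $(v,q)$ for $\gamma$ by
$$v'=v\circ\Phi^{-1},\qquad q'=\big(D\Phi\,q/\det D\Phi\big)\circ\Phi^{-1}.$$
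This gives a classical trajectory for $\gamma'$, whose state and source term $h$ converge to the original ones. Its port variables are $W\hat v_i$ and $(W^*)^{-1}\hat f_i$, where
$$Wf=P'^{1/2}\big((P^{-1/2}f)\circ\Phi^{-1}\big).$$

Identify $L^2(\Gamma')$ with $L^2(\Gamma)$ through their sine bases. Interpolation between $L^2$ and $H^1_0$ gives $\limsup\|W^{\pm1}\|\le1$. The matrix entries of $W$ tend to those of the identity. Hence $W$, $W^*$ and $(W^*)^{-1}$ converge strongly to the identity, and the boundary residual converges as well.

Now $\mathbf x(z)$ for $\gamma$ is a limit of classical trajectories whose residuals tend to zero. Transporting these and applying (4) for $\gamma'$ proves the continuity. ∎

*Proof of Theorem 2.3.* By Lemma 3.2(c) and density, it suffices to show that $\|x_k(t)\|\le C\|x^0\|$ for all $k$ and $t\le T$.

*Step 1: Reductions.* By (4), the generating function for $\mu>0$ is $\mathrm e^{-\mu\delta t}$ times the one for $\mu=0$. The function $(\mathrm e^{-\mu\delta t}-1)/(1-z)$ is bounded on the unit disc, uniformly for $t\le T$. Cauchy's estimate shows that the two sequences of iterates differ by at most $C\|x^0\|$. So we may take $\mu=0$.

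The relaxed iterates are then the convex combinations $\sum_j\binom kj\vartheta^j(1-\vartheta)^{k-j}x_j$ of the unrelaxed ones. So we may also take $\vartheta=1$, and the scheme is (2).

Expand $\phi$ in the functions $\sin(j\pi\xi_2)$. These modes are orthogonal and are preserved by (2). Rescale $\xi_1-1$ and $t$ by the factor $j\pi$. We arrive at the equation $\phi_{tt}=\phi_{rr}-\phi$ on $\mathbb R$, cut at $r=0$, with state $(\phi_t,\phi_r,\phi)$. The operator $P$ becomes a number $\mathsf p>0$. We need a bound that is uniform in $\mathsf p$, $k$ and $t>0$.

Treat even and odd data separately on $r>0$, with upper signs for even data. The transmission condition at $r=0$ is
$$(\mathsf p\phi_t-\phi_r)^{k+1}=\pm(\mathsf p\phi_t+\phi_r)^k .$$
By density, assume that the data $\phi_0=\phi(\cdot,0)$ and $\phi_1=\phi_t(\cdot,0)$ lie in $C_c^\infty(\mathbb R)$, and that $\phi_0'$ and $\phi_1$ vanish near zero.

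*Step 2: The error.* For $\operatorname{Re}s>0$, let $\varrho=\sqrt{s^2+1}$ with $\operatorname{Re}\varrho>0$, and put
$$d=\frac{\mathsf ps-\varrho}{\mathsf ps+\varrho},\qquad\mathcal I(s)=\int_0^\infty\mathrm e^{-\varrho r}\,(s\phi_1+\varrho\phi_0'-\phi_0)\,\mathrm dr .$$
We have $|d|\le1$, since $\operatorname{Re}(\varrho/s)\ge0$.

At $r=0$, the Laplace transform of $(\phi_t,\phi_r)$ for the exact solution is $(\mathcal I/\varrho,0)$ in the even case and $(0,\mathcal I/s)$ in the odd case. The error $x-x_k$ has zero initial value. Its transform is thus a multiple of $\mathrm e^{-\varrho r}(s,-\varrho,1)$, and each step multiplies it by $\pm d$. This gives the transform
$$\pm\,\Xi_k\,\frac{\mathcal I}{\varrho s}\,\mathrm e^{-\varrho r}(s,-\varrho,1),\qquad\Xi_k=\frac{1\pm d}2(\pm d)^k,\qquad|\Xi_k|\le1.\tag{11}$$

The function (11) is $O(|s|^{-2})$ at infinity and $O(|s\mp\mathrm i|^{-1/2})$ near $s=\pm\mathrm i$. It is bounded near $s=0$: in the even case $d(0)=-1$, and in the odd case $\mathcal I(0)=-\phi_0(0)=0$. We may therefore invert the transform along the axis $s=\mathrm i\omega$. We estimate three ranges of $\omega$ separately, in $L^2(0,\infty)$ with respect to $r$.

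*Step 3: The ranges $|\omega|\ge1/4$.* For $|\omega|>1$, write $\varrho=\mathrm i\varrho'$ and integrate with respect to $\varrho'\in\mathbb R$. Here $\mathrm d\omega=\varrho'\,\mathrm d\varrho'/\omega$, and the vector $(s,\varrho,1)/s$ is bounded. The contribution is then a Fourier multiplier with a uniformly bounded matrix symbol, applied to $x^0$ and followed by a reflection. By Plancherel's theorem its norm is at most $C\|x^0\|$.

For $1/4\le|\omega|<1$, we have $0<\varrho<1$ and $|\mathrm d\omega|\le4\varrho\,|\mathrm d\varrho|$. The contribution is bounded pointwise by
$$C\int_0^1\mathrm e^{-\varrho r}\int_0^\infty\mathrm e^{-\varrho r'}|x^0(r')|\,\mathrm dr'\,\mathrm d\varrho .$$
Its norm is at most $C\|x^0\|$, because the real Laplace transform is bounded on $L^2(0,\infty)$.

*Step 4: The range $|\omega|<1/4$.* Here the $L^2$-valued function $\Psi(\omega)=\varrho^{-1}\mathcal I\,\mathrm e^{-\varrho r}(s,-\varrho,1)$ satisfies
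$$\|\Psi(0)\|\le C\|x^0\|,\qquad\|\Psi(\omega)-\Psi(0)\|\le C|\omega|\,\|x^0\| .$$
In the odd case $\Psi(0)=0$, and we are done. In the even case it remains to bound
$$\int_{-1/4}^{1/4}\mathrm e^{\mathrm i\omega t}\,\Xi_k\,\frac{\mathrm d\omega}\omega,\qquad\Xi_k=\frac{\mathrm i\omega}{\mathrm i\omega+\mathsf a\varrho}\,\mathrm e^{2\mathrm ik\arctan(\mathsf a\varrho/\omega)},\qquad\mathsf a=1/\mathsf p .$$
The part $|\omega|\le\mathsf a$ is $O(1)$, so we may assume $\mathsf a<1/4$. On the rest, replacing the fraction by $1$ costs $O(1)$.

For $|\omega|\ge(k+1)\mathsf a$, replacing the exponential in $\Xi_k$ by $1$ also costs $O(1)$. What is left there is a Dirichlet integral, which is uniformly bounded.

Finally, for $\mathsf a\le\omega\le1/4$,
$$\frac{\mathrm d^2}{\mathrm d\omega^2}\arctan\frac{\mathsf a\varrho}\omega=\frac{\mathsf a}{\varrho(\omega^2+\mathsf a^2\varrho^2)}\Big(\frac{2\omega(1-\mathsf a^2)}{\omega^2+\mathsf a^2\varrho^2}-\frac\omega{\varrho^2}\Big)\ge\frac{c\,\mathsf a}{\omega^3}.$$
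Van der Corput's lemma [17, Ch. VIII, §1.2] bounds an integral $\int\mathrm e^{\mathrm iF}$ over any interval by $C(\min|F''|)^{-1/2}$. For $k\ge1$, a dyadic block $|\omega|\approx\varpi$ therefore contributes at most $C(\varpi/(k\mathsf a))^{1/2}$. These bounds have a bounded sum over the remaining range $\mathsf a\le|\omega|\le(k+1)\mathsf a$, which is negligible for $k=0$. This completes the proof. ∎

## 6 Examples

### 6.1 The port-Hamiltonian iteration on the L-shaped domain

Take the example of [5, Sec. 6.2] with unit coefficients, no damping and zero external input. Its ports lie in $H^{1/2}_{00}(\Gamma)$ and in the dual space. We identify both with $L^2(\Gamma)$ by means of $\Lambda^{\pm1/2}$, which is the choice $m=p=1$.

The variables $(\mathrm I+\lambda M)(x_k,u_k)$ of [5] are our $(w_k,\sqrt{2\lambda}\,a_k)$. The iteration of [5] is then (1) with $\mu=1/\lambda$ and $\vartheta=1$. Its Douglas–Rachford variant is $\vartheta=1/2$.

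By Theorem 2.1, an arbitrarily small smooth deformation of the cut $\{1\}\times(0,1)$ makes both iterations diverge, for every $\lambda$ and for generic $x^0\in E$. The coupled system nevertheless has a unique energy-conserving solution for each such datum. Hence Assumption 2.3 of [5] cannot be replaced by the existence of a solution of finite energy, neither for the uniform convergence nor for the $L^2$ convergence in [5, Thm. 2.4].

### 6.2 Schwarz waveform relaxation

For $m=0$, the scheme (2) exchanges the Robin data $\partial_\nu\phi+p\,\phi_t$. The value $p=1$ gives the absorbing condition of first order. On the strip with the straight cut, this method converges for all data of finite energy by Theorem 2.3. By Theorem 2.1, there are smooth cuts arbitrarily close to the straight one for which it diverges for generic data, for every $p$ and every relaxation parameter.

**Remark 6.1.** For every cut and all parameters, Lemma 3.2(a), applied to consecutive differences, gives $\sum_k\|x_{k+1}(t)-x_k(t)\|^2<\infty$. The increments thus tend to zero even when the iterates are unbounded, so a small increment does not certify a small error.

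Averaging avoids the divergence. For $x^0\in E$ and $x^1\in E_1$, Lemma 3.2(a) and (c) give
$$\Big(\frac1n\sum_{k<n}\|x_k(t)-x(t)\|^2\Big)^{1/2}\le2\|x^0-x^1\|+C(x^1)\,n^{-1/2}.$$
The arithmetic means of the iterates therefore converge in $C([0,T];X)$ for all data of finite energy, also across the interfaces constructed here.

## References

[1] Bartel, A., Günther, M., Jacob, B., Reis, T.: Operator splitting based dynamic iteration for linear port-Hamiltonian systems. arXiv:2208.03574 (2022)

[2] Collino, F., Ghanemi, S., Joly, P.: Domain decomposition method for harmonic wave propagation: a general presentation. Comput. Methods Appl. Mech. Engrg. 184, 171–211 (2000)

[3] Després, B.: Méthodes de décomposition de domaine pour les problèmes de propagation d'ondes en régime harmonique. Thèse, Université Paris IX (1991)

[4] Engström, E., Hansen, E.: An abstract approach to the Robin–Robin method. arXiv:2408.07392 (2024)

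[5] Farkas, B., Jacob, B., Reis, T., Schmitz, M.: Operator splitting based dynamic iteration for linear infinite-dimensional port-Hamiltonian systems. arXiv:2302.01195 (2023)

[6] Gander, M.J., Halpern, L.: Absorbing boundary conditions for the wave equation and parallel computing. Math. Comp. 74, 153–176 (2005)

[7] Gander, M.J., Halpern, L., Nataf, F.: Optimal Schwarz waveform relaxation for the one dimensional wave equation. SIAM J. Numer. Anal. 41, 1643–1681 (2003)

[8] Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)

[9] Halpern, L., Szeftel, J.: Nonlinear nonoverlapping Schwarz waveform relaxation for semilinear wave propagation. Math. Comp. 78, 865–889 (2009)

[10] Lafontaine, D., Spence, E.A.: Sharp bounds on Helmholtz impedance-to-impedance maps and application to overlapping domain decomposition. arXiv:2211.14659 (2022)

[11] Lagnese, J.E., Leugering, G.: Domain Decomposition Methods in Optimal Control of Partial Differential Equations. Birkhäuser, Basel (2004)

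[12] Lions, P.-L.: On the Schwarz alternating method III: a variant for nonoverlapping subdomains. In: Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, pp. 202–223. SIAM, Philadelphia (1990)

[13] Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)

[14] Pechstein, C.: A unified theory of non-overlapping Robin–Schwarz methods: continuous and discrete, including cross points. arXiv:2204.03436 (2022)

[15] Ralston, J.: Gaussian beams and the propagation of singularities. In: Studies in Partial Differential Equations, MAA Stud. Math. 23, pp. 206–248 (1982)

[16] Staffans, O.: Well-Posed Linear Systems. Cambridge University Press, Cambridge (2005)

[17] Stein, E.M.: Harmonic Analysis. Princeton University Press, Princeton (1993)

[18] Zygmund, A.: Trigonometric Series, Vol. I, 2nd edn. Cambridge University Press, Cambridge (1959)
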